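# Optimal rounding of sketched preconditioners for least-squares problems and its computational cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of low precision sketched preconditioners require $u\kappa(A)<1$, where $u$ is the unit roundoff. Beyond this point the preconditioned condition number is observed to be about $u\kappa(A)$. We show that this is a limit of rounding to nearest and not of the number format. For an arbitrary matrix, we identify a ratio of volumes that replaces $1/\kappa(A)$ as the precision needed to store a sketch; it is sharp for integer formats with column scaling. For matrices with $n$ columns and random right singular vectors, we determine the floating-point precision needed to reach any prescribed condition number, to within $O(\log n+\log\log\kappa(A))$ bits. Up to polynomial and logarithmic factors, a single floating-point matrix then reduces the condition number by $u^2$ rather than $u$. For geometrically distributed singular values, a triangular factor nearly as good as the exact one exists up to $\kappa(A)\approx u^{-2}$ and no further. Part of the gain can be obtained in polynomial time. Obtaining all of it in polynomial time would solve worst-case lattice problems.

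## 1. Introduction

Consider the least-squares problem
$$\min_x\|b-Ax\|_2,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank and $m\gg n$. The $R$ factor of a random sketch $\Omega A$ is a very effective right preconditioner for (1.1) [3, 21], and it is cheaper to produce and store in low precision [16]. Carson and Daužickaitė [9] proved that the computed factor $\widehat R$ is nearly as good as the exact one if, up to dimensional factors,
$$u\,\kappa(A)<1.\tag{1.2}$$
In their experiments outside this range, $\kappa(A\widehat R^{-1})$ is roughly $u\kappa(A)$. Later mixed precision solvers select their precision by the same rule [13, 14].

The usual explanation is that a relative perturbation of size $u$ swamps the singular values below $u\|A\|_2$. This accounts for the failure of one floating-point matrix, the nearest one. But a preconditioner need not be entrywise close to $R$. Any $P$ with $\|Py\|_2\approx\|Ay\|_2$ for all $y$ will do. We therefore ask: *how good is the best preconditioner whose entries are numbers of precision $u$?*

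This is a question about representation. Our preconditioners are stored in precision $u$ but constructed and applied in higher precision, as in [2]. We obtain the following results.

- For every $A$, we give a condition for storing a good sketch or triangular factor that replaces the smallest singular value in (1.2) by a geometric mean. For sketches in integer formats it is also necessary.
- For random right singular vectors, we determine the best attainable condition number for every spectrum and precision. The lower bound covers all floating-point matrices, with any number of rows.
- We give a polynomial time construction that improves on $u\kappa(A)$ by a power of $u$ for the test matrices of [9]. Under a standard lattice assumption, we show that the optimum cannot in general be reached in polynomial time.

Section 2 collects the tools. Arbitrary matrices are treated in Section 3 and random singular vectors in Section 4. Section 5 concerns computational cost, Section 6 works out an example, and Section 7 concludes.

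## 2. Background on formats and lattices

Unmarked norms are 2-norms. The format with $t$ significant bits and unit roundoff $u=2^{-t}$ is
$$\mathbb F=\{N2^e:\ N,e\in\mathbb Z,\ |N|\le2^t\},$$
and $\mathrm{fl}$ denotes rounding to nearest. Overflow and underflow are ignored.

Let $P\in\mathbb R^{s\times n}$ have full column rank. Then $\kappa(AP^\dagger)$, the ratio of the extreme nonzero singular values, is the condition number obtained by preconditioning with the exact $R$ factor of $P$. We have $\kappa(AP^\dagger)\le\tau$ if and only if, for some $c>0$,
$$c\|Ay\|\le\|Py\|\le c\tau\|Ay\|\quad\text{for all }y.\tag{2.1}$$
A square $P$ can also be used in *inverse form*, that is, by multiplying with $P^T$. Since $\kappa(AP^T)=\kappa\big((A^\dagger)^TP^{-1}\big)$, our results on general square matrices apply to this form after the singular values of $A$ are replaced by their reciprocals.

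Write $\lambda_1(\Lambda)$ for the length of a shortest nonzero vector of a lattice $\Lambda\subset\mathbb R^d$. Banaszczyk's transference theorem [5] states that every point of $\mathbb R^d$ is within distance $d/(2\lambda_1(\Lambda^*))$ of $\Lambda$, where $\Lambda^*$ is the dual lattice. It gives our basic rounding step.

**Lemma 2.1.** *Let $B\in\mathbb R^{d\times d}$ be nonsingular. Let $D=\mathrm{diag}(h_j)$, where the $h_j$ are powers of two with $h_j\ge2u\|Be_j\|$. Suppose that $\lambda=\lambda_1(BD^{-1}\mathbb Z^d)\ge d/2$. Then for every $g$ with $\|g\|\le1$ there is an integer vector $z$ with $|z_j|\le2^t$ such that $y=Dz\in\mathbb F^d$ satisfies*
$$y^T=(g+f)^TB,\qquad\|f\|\le d/(2\lambda).$$

*Proof.* The dual of $B^{-T}D\mathbb Z^d$ is $BD^{-1}\mathbb Z^d$. Let $g+f=B^{-T}Dz$ be a lattice point closest to $g$. Transference gives $\|f\|\le d/(2\lambda)\le1$, so $|y_j|\le2\|Be_j\|\le2^th_j$. ∎

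We need two probability bounds. If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, then computing the volume of an ellipsoid in polar coordinates gives $\mathbb E\|B\theta\|^{-d}=1/|\det B|$. By Markov's inequality,
$$\mathbb P(\|B\theta\|\le\rho)\le\rho^d/|\det B|.\tag{2.2}$$
If $W$ is a square submatrix, in a fixed position, of a Haar distributed $n\times n$ orthogonal matrix, then
$$\mathbb P(\|W^{-1}\|>x)\le5n^{3/2}/x.\tag{2.3}$$
To see this, write $W=G_1(G^TG)^{-1/2}$, where $G$ is $n\times k$ standard Gaussian and $G_1$ consists of $k$ of its rows. Then $\|W^{-1}\|\le\|G\|_F\|G_1^{-1}\|$. The event $\|G\|_F^2\le nk$ is independent of $W$ and has probability at least $1/2$. Now apply the bound $\mathbb P(\|G_1^{-1}\|\ge y)\le2.35\sqrt k/y$ from [23].

## 3. Rounding the sketch and its $R$ factor

For $B$ of full column rank and a nonempty index set $T$, let $B_T$ consist of the columns in $T$, and let $\mathrm{vol}(B_T)=\det(B_T^TB_T)^{1/2}$. Define
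$$\nu(B)=\min_{T}\left(\frac{\mathrm{vol}(B_T)}{\prod_{j\in T}\|Be_j\|}\right)^{1/|T|}.$$
This is the smallest geometric mean of the singular values of a set of normalized columns. It is invariant under column scaling and satisfies $1/\kappa(B)\le\nu(B)\le1$. For upper triangular $R$, let $\nu_\triangle(R)=\min_i\nu(R_{i:n,i:n})$.

### 3.1. Constructing the rounded matrices

As in [9, Section 3.2], we allow a diagonal scaling $S$ and precondition with $\widehat RS^{-1}$. We draw the diagonal entries of $S$ independently and uniformly from $[1,2]$, without reference to $A$.

**Theorem 3.1.** *Let $Y=QR$ be the economic QR decomposition of $Y\in\mathbb R^{s\times n}$ of full column rank, and let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.*

(a) *If $\alpha=16s^{1/2}n^2u/(\delta\nu(Y))\le1/2$, there is $\widehat Y\in\mathbb F^{s\times n}$ with $\widehat YS^{-1}=(Q+E)R$ and $\|E\|_F\le\alpha$.*

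(b) *If $\alpha=16n^{7/2}u/(\delta\nu_\triangle(R))\le1/2$, there is an upper triangular $\widehat R\in\mathbb F^{n\times n}$ with $\widehat RS^{-1}=(I+E)R$ and $\|E\|_F\le\alpha$.*

*In both cases the resulting preconditioner $P$ satisfies $\kappa(AP^\dagger)\le3\kappa(AR^{-1})$.*

*Proof.* We first show that the scaling removes short dual vectors, and then round one row at a time.

Let $C\in\mathbb R^{d\times d}$ satisfy $\mathrm{vol}(C_T)\ge v^{|T|}$ for all $T$. We claim that
$$\mathbb P\big(\lambda_1(CS\mathbb Z^d)\le\delta v/(4d)\big)\le\delta.\tag{3.1}$$
If $z\in\mathbb Z^d$ has support $T$, then $(Sz)_T$ has density $\prod_{j\in T}|z_j|^{-1}$ on the box where $w_j/z_j\in[1,2]$ for all $j\in T$. Summing these densities over all $z$ with support $T$ gives
$$\prod_{j\in T}\ \sum_{|w_j|/2\le k\le|w_j|}\frac1k.$$
If $l<|w_j|<l+1$, the inner sum has $\lceil l/2\rceil$ terms, each at most $1/(\lfloor l/2\rfloor+1)$. The product is therefore at most 1 almost everywhere.

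The set $\{w\in\mathbb R^T:\|C_Tw\|\le\rho\}$ has volume at most $(2\rho/v)^{|T|}$. Hence the expected number of nonzero $z$ with $\|CSz\|\le\rho$ is at most $(1+2\rho/v)^d-1$. For $\rho=\delta v/(4d)$ this is at most $e^{\delta/2}-1\le\delta$, which proves (3.1).

Now let $B_0\in\mathbb R^{d\times d}$ be nonsingular, and choose powers of two with $4u\|B_0e_j\|\le h_j<8u\|B_0e_j\|$. Then (3.1) applies to $C=B_0D^{-1}$ with $v=\nu(B_0)/(8u)$. By Lemma 2.1 for $B=B_0S$, with probability at least $1-\delta$ every $g$ with $\|g\|\le1$ has a $y\in\mathbb F^d$ such that
$$y^TS^{-1}=(g+f)^TB_0,\qquad\|f\|\le\frac{16d^2u}{\delta\,\nu(B_0)},\tag{3.2}$$
provided that the last bound is at most 1.

For (a), take $B_0=R$ and let $g^T$ run through the rows of $Q$. For (b), obtain row $i$ from $B_0=R_{i:n,i:n}$ and $g=e_1$, using the trailing part of $S$ and failure probability $\delta/n$. Because $R$ is upper triangular, $(0,f^TB_0)=(0,f^T)R$. Summing the squared row errors gives $\|E\|_F\le\alpha$ in both cases. Finally, the singular values of $Q+E$ and $I+E$ lie in $[1/2,3/2]$. ∎

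The matrix $\widehat YS^{-1}$ in (a) is a matrix of $t$-bit integers with scaled columns. For this format the condition cannot be weakened, whatever scaling is used.

**Proposition 3.2.** *Let $P=ND$, where $N\in\mathbb Z^{s\times n}$ has full column rank, $|N_{ij}|\le2^t$, and $D$ is diagonal and nonsingular. If $\kappa(AP^\dagger)\le\tau$, then $u\le\tau s^{1/2}\nu(A)$.*

*Proof.* By (2.1), $\nu(A)\ge\nu(P)/\tau=\nu(N)/\tau$. Each $\det(N_T^TN_T)$ is a positive integer, and $\|Ne_j\|\le s^{1/2}/u$. Thus $\nu(N)\ge us^{-1/2}$. ∎

### 3.2. Comments

If $Y=\Omega A$ for a subspace embedding with distortion $\epsilon$, then $\nu(Y)\ge\sqrt{(1-\epsilon)/(1+\epsilon)}\,\nu(A)$. Under the hypothesis of (b), the six bounds of [9, Theorem 3.1] hold for $\widehat RS^{-1}$ with amplification factor $\beta=2$.

Apply (a) to the exact $R$ factor of $A$ with $\delta=1/2$. Together with Proposition 3.2, this shows for **every** $A$ that a square, column-scaled integer preconditioner with condition number at most 3 exists if $u\le\nu(A)/(64n^{5/2})$, and does not exist if $u>3n^{1/2}\nu(A)$.

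The gain over (1.2) can be large. If $A^TA=I-(1-\kappa^{-2})\mathbf 1\mathbf 1^T/n$, then $\kappa(A)=\kappa$ and $\nu(A)\ge\min\{2^{-1/2},\kappa^{-1/n}\}$.

Some scaling is necessary for arbitrary matrices. Take
$$A=\begin{bmatrix}1&1+u/2\\0&\varepsilon\end{bmatrix},\qquad w=\begin{bmatrix}-1-u/2\\1\end{bmatrix},$$
so that $\nu(A)\approx\varepsilon^{1/2}$ for small $\varepsilon$. No quotient of elements of $\mathbb F$ lies strictly between 1 and $1+u$. Every floating-point $P$ therefore has $\|Pw\|\ge(u/2)\|Pe_1\|$, and so $\kappa(AP^\dagger)\ge u/(2\varepsilon)$.

### 3.3. Previous work

The effect of rounding on small singular values is studied in [7, 18]. Rump [22] observed that low precision approximate inverses gain a factor of about $u$ per step, and he stores the result in several words. The quantized preconditioners of [1] use a number of bits per entry that is logarithmic in the condition number. In [19], many stochastically rounded rows and a diagonal correction compensate for a coarse data format, while the Cholesky factor is computed in higher precision. None of these works optimizes over the matrices in a given format.

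The lattice ideas come from other fields. Brisebarre and Chevillard [8] choose floating-point polynomial coefficients by solving a closest vector problem, and the same view has been applied to neural network weights [10]. Geometric means are classical in transform coding [17]. The proof of (3.1) is a mean value argument of Minkowski–Hlawka type, and union bounds over a randomly rotated dual lattice appear in [12].

For a single integer vector near the kernel of a Gaussian matrix, the gap between existence and efficient computation is studied in [6, 24]. Section 5.2 adapts their idea of embedding a lattice problem in a Gaussian matrix. To our knowledge, the thresholds for preconditioners proved here are new.

## 4. The attainable condition number

Let $A=U\Sigma V^T$, where $U$ and $\sigma_1\ge\dots\ge\sigma_n>0$ are fixed and $V=[v_1,\dots,v_n]$ is Haar distributed. The test matrices of [9] have such right singular vectors. No column scaling is used from here on.

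Write $\kappa=\sigma_1/\sigma_n$ and $L=\log_2(8\kappa\sqrt n)$. For a target condition number $\tau\ge1$, set
$$\ell_j=\max\Big\{0,\log_2\frac{\sigma_1}{\tau\sigma_j}\Big\},\qquad t_*(\tau)=\frac1n\sum_{j=1}^n\ell_j.$$
For triangular factors we also use
$$t_\triangle=\max_i\frac1{n-i+1}\sum_{j=i}^n\log_2\frac{\sigma_i}{\sigma_j}.$$
We derive the bounds first and collect them in Theorem 4.1.

### 4.1. Upper bounds

Let $B$ be a random $d\times d$ matrix with $\kappa(B)\le\kappa$, and suppose that the law of $B^TB$ is invariant under orthogonal conjugation. Condition on the singular values of $B$, and put $\gamma=|\det B|^{1/d}$ and $\rho=(\gamma/5)(\delta/L)^{1/d}$.

A nonzero integer vector with $\|Bz\|\le\rho$ has $\|z\|\le\kappa$. It thus lies in one of at most $L$ shells $2^i\le\|z\|<2^{i+1}$. Shell $i$ contains at most $(5\cdot2^i)^d$ integer vectors. By (2.2), each of them satisfies $\|Bz\|\le\rho$ with probability at most $(\rho/(2^i\gamma))^d$. Hence $\lambda_1(B\mathbb Z^d)>\rho$ with probability at least $1-\delta$.

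On this event, apply Lemma 2.1 with all $h_j$ equal to the power of two in $[2u\|B\|,4u\|B\|)$. The row error is
$$\|f\|\le10\,d\,u\,\frac{\|B\|}{\gamma}\Big(\frac L\delta\Big)^{1/d},\tag{4.1}$$
provided that the right-hand side is at most 1.

*General matrices.* Let $\widetilde\sigma_j=\sigma_12^{-\ell_j}=\min\{\sigma_1,\tau\sigma_j\}$ and $B=\widetilde\Sigma V^T$. Then $\kappa(AB^{-1})\le\tau$ and $\|B\|/\gamma=2^{t_*(\tau)}$. Rounding the rows of $B$ by (4.1) with $\delta=2^{-n}$ gives $\widehat P=(I+E)B\in\mathbb F^{n\times n}$ with
$$\|E\|_F\le20n^{3/2}L^{1/n}\,2^{t_*(\tau)-t}.\tag{4.2}$$

*Triangular matrices.* Let $R$ be the $R$ factor of $A$, and put $B_i=R_{i:n,i:n}$ and $d=n-i+1$. The matrix $(B_i^TB_i)^{-1}$ is the trailing $d\times d$ block of $V\Sigma^{-2}V^T$, so its law has the required invariance. Interlacing gives $\kappa(B_i)\le\kappa$ and $|\det B_i|\ge\sigma_i\cdots\sigma_n$. As in the analysis of randomized URV decompositions [11],
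$$(B_i^TB_i)^{-1}\succeq\sigma_i^{-2}\,V_{i:n,i:n}V_{i:n,i:n}^T.$$
By (2.3), with probability at least $1-\delta$ we have $\|B_i\|\le5n^{5/2}\sigma_i/\delta$ for all $i$.

Round the first row of each $B_i$ by (4.1) with failure probability $\delta/n$. For $x=nL/\delta$, Bernoulli's inequality gives $dx^{1/d}\le d+x\le2x$. With probability at least $1-2\delta$, we obtain a triangular $\widehat R=(I+E)R\in\mathbb F^{n\times n}$ with
$$\|E\|_F\le100n^4L\delta^{-2}\,2^{t_\triangle-t}.\tag{4.3}$$
Both (4.2) and (4.3) are valid whenever their right-hand sides are at most 1.

### 4.2. A lower bound for all floating-point matrices

Suppose that $P\in\mathbb F^{s\times n}$ satisfies $\kappa(AP^\dagger)\le\tau$, and let $x_i^T$ be its rows. By (2.1),
$$\sum_i(v_1^Tx_i)^2\ge c^2\sigma_1^2,\qquad\sum_i\|\Sigma^{-1}V^Tx_i\|^2=\sum_j\frac{\|Pv_j\|^2}{\sigma_j^2}\le nc^2\tau^2.$$
Some row $x^T$ with $v_1^Tx\ne0$ therefore satisfies
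$$\|\Sigma^{-1}V^Tx\|\le\tau\sqrt n\,|v_1^Tx|/\sigma_1.\tag{4.4}$$
Let $\Theta=\mathrm{diag}(2^{\ell_j})$. The indices with $\ell_j>0$ contribute at most $n\|x\|^2$ to $\|\Theta V^Tx\|^2$, and the others at most $\|x\|^2$. Thus $\|\Theta V^Tx\|\le\sqrt{2n}\,\|x\|$.

We reduce to finitely many candidates. Scale $x$ by a power of two so that $1\le\|x\|_\infty<2$. Let $K=\lceil\log_2(\kappa\sqrt n)\rceil$, and form $x'$ by setting the entries of modulus below $2^{-K}$ to zero. Then $\|x'\|\ge1$ and $\|x-x'\|\le1/\kappa$. Since $\|\Theta\|\le\kappa$,
$$\|\Theta V^Tx'\|\le4\sqrt n\,\|x'\|.\tag{4.5}$$
Each entry of $x'$ takes one of at most $(K+1)2^t+1\le L2^t$ values. For fixed $x'$, (2.2) bounds the probability of (4.5) by $(4\sqrt n\,2^{-t_*(\tau)})^n$. The probability that any such $P$ exists is therefore at most
$$\big(4\sqrt n\,L\,2^{t-t_*(\tau)}\big)^n.$$
We have proved the following.

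**Theorem 4.1.** *Let $A$ have Haar distributed right singular vectors, and let $\tau\ge1$.*

(a) *If $t\ge t_*(\tau)+\log_2(40n^{3/2}L^{1/n})$, then with probability at least $1-2^{-n}$ some $\widehat P\in\mathbb F^{n\times n}$ has $\kappa(A\widehat P^{-1})\le3\tau$.*

(b) *If $t\le t_*(\tau)-\log_2(8n^{1/2}L)$, then with probability at least $1-2^{-n}$ no $P\in\mathbb F^{s\times n}$, for any $s$, has $\kappa(AP^\dagger)\le\tau$.*

(c) *If $t\ge t_\triangle+\log_2(200n^4L/\delta^2)$, then with probability at least $1-2\delta$ some upper triangular $\widehat R\in\mathbb F^{n\times n}$ has $\kappa(A\widehat R^{-1})\le3$.*

Three remarks help to interpret the theorem.

- For $\tau=1$, the threshold is $u\,\sigma_1/(\sigma_1\cdots\sigma_n)^{1/n}\approx1$. The geometric mean takes the place of $\sigma_n$ in (1.2).
- Part (b) limits every algorithm that preconditions with a floating-point factor, or with the exact factor of a floating-point sketch. More sketch rows and other rounding modes do not help.
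- The constructions need only a sketch of $A$. If $\Omega$ is an embedding independent of $V$, then $\Omega A$ again has Haar distributed right singular vectors, and its singular values are within factors $\sqrt{1\pm\epsilon}$ of those of $A$.

**Corollary 4.2.** *For every spectrum, with probability at least $1-2^{-n}$ there is $\widehat P\in\mathbb F^{n\times n}$ with*
$$\min\{\kappa(A\widehat P^{-1}),\ \kappa(A\widehat P^T)\}\le3\max\{1,\ 1600\,n^3L^{2/n}u^2\kappa\}.$$
*The exponent 2 cannot be increased.*

*Proof.* Let $t'=t-\log_2(40n^{3/2}L^{1/n})$ and $\tau=\max\{1,4^{-t'}\kappa\}$. If $t'\le0$, take $\widehat P=I$. Otherwise, for each $j$,
$$\max\Big\{0,\log_2\frac{\sigma_1}{\tau\sigma_j}\Big\}+\max\Big\{0,\log_2\frac{\sigma_j}{\tau\sigma_n}\Big\}\le\log_2\frac\kappa\tau\le2t'.$$
So $t_*(\tau)\le t'$ for the spectrum or for its reciprocal, and Theorem 4.1(a) applies.

If half of the singular values equal 1 and half equal $1/\kappa$, then both forms have $t_*(\tau)=\frac12\log_2(\kappa/\tau)$ for $\tau\le\kappa$. Theorem 4.1(b) then gives the last claim. ∎

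## 5. Computing the preconditioner

Lemma 2.1 requires closest lattice vectors, which can be found in time $2^{O(n)}$ times a polynomial in the input length [20]. Babai's algorithm [4] runs in polynomial time and enlarges the row errors by at most $2^{n/2}$. All the constructions above therefore run in polynomial time if we allow $n/2$ extra bits. We now ask what can be done efficiently with $O(\log n)$ extra bits.

### 5.1. A construction without lattice reduction

Theorem 4.1 says, roughly, that $\sum_j\ell_j/t\le n$ suffices. Ordinary linear algebra achieves this once each term is rounded up to an integer. The idea is to create zeros in each row and use them to hold corrections, in the manner of multiword arithmetic.

**Theorem 5.1.** *Let $A$ be as in Section 4, let $0<\delta<1$, and suppose that $t'=t-\log_2(2000n^6/\delta^2)>0$. If*
$$\sum_{j=1}^n\lceil\ell_j/t'\rceil\le n-1,\tag{5.1}$$
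*then $O(n^4)$ arithmetic operations on the SVD of $A$ produce $\widehat P\in\mathbb F^{n\times n}$ such that $\kappa(A\widehat P^{-1})\le110n^{5/2}\tau/\delta$ with probability at least $1-\delta$.*

*Proof.* Normalize $\sigma_1=1$, so that $\widetilde\sigma_j=2^{-\ell_j}$. Put $w_j=\lceil\ell_j/t'\rceil$ and $k_l=\#\{j:w_j\ge l\}$. Let $V_l$ consist of the last $k_l$ columns of $V$, and let $r=n-k_1$.

By (5.1), $\sum_{l\ge2}k_l\le r-1$. Choose disjoint sets $I_l\subseteq\{1,\dots,r-1\}$ with $|I_l|=k_l$ for $l\ge2$. When treating a row $i\in I_l$, replace the element $i$ of $I_l$ by $r$.

Consider the leading $r\times r$ block of $V$, together with the square blocks of the $V_l$ on all these row sets. There are at most $2n$ such blocks. By (2.3), with probability at least $1-\delta$ their inverses all have norm at most $\Gamma=10n^{5/2}/\delta$.

Partition $V^T=(W_{ab})$ and $\widetilde\Sigma=\mathrm{diag}(I,\widetilde\Sigma_2)$ after index $r$, and define
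$$M=\begin{bmatrix}W_{11}&0\\\widetilde\Sigma_2W_{21}&I\end{bmatrix}^{-1},\qquad P_0=M\widetilde\Sigma V^T.$$
Then $\|M^{-1}\|\le\sqrt2$ and $\|M\|\le2\Gamma$. The first $r$ columns of $P_0$ are those of the identity. Each row $p^T$ of $P_0$ thus vanishes on its sets $I_l$ and has norm at most $2\Gamma$.

Start from $\mathrm{fl}(p)$, with error $f_1=\mathrm{fl}(p)-p$. For $l=2,3,\dots$ with $k_l>0$, solve $V_l^T(f_{l-1}+c_l)=0$ for a vector $c_l$ supported on $I_l$. Store $\mathrm{fl}(c_l)$ in those positions, so that the error becomes $f_l=f_{l-1}+\mathrm{fl}(c_l)$. The supports are disjoint, so the row remains in $\mathbb F^n$. Each row costs $O(n^3)$ operations.

Let $\rho=u\Gamma$, which is below $1/2$. We have $\|f_1\|\le2\rho$, $\|c_l\|\le\Gamma\|V_{l-1}^Tf_{l-1}\|$ and $\|V_l^Tf_l\|\le u\|c_l\|$. By induction,
$$\|V_l^Tf_l\|\le2\rho^l,\qquad\|\mathrm{fl}(c_l)\|\le4\Gamma\rho^{l-1}.$$
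Let $f$ be the final error, and put $l=\max\{w_j,1\}$. The corrections after step $l$ have total norm at most $8\Gamma\rho^l$. Since $20n\Gamma\rho=2^{-t'}$,
$$|v_j^Tf|\le10\Gamma\rho^l\le\frac{2^{-t'l}}{2n}\le\frac{\widetilde\sigma_j}{2n}.$$
Hence $\widehat P=(M+F)\widetilde\Sigma V^T$ with $\|F\|_F\le1/2$. The singular values of $M+F$ lie in $[1/5,\,2\Gamma+1/2]$, which gives $\kappa(A\widehat P^{-1})\le11\Gamma\tau$. ∎

### 5.2. Hardness of reaching the optimum

The problem $\mathrm{SIS}$ is as follows. Given a uniform matrix $C\in\mathbb Z_p^{k\times N}$, find a nonzero integer vector $y$ with $Cy\equiv0\pmod p$ and $\|y\|\le\beta$.

We use the following result of [15]. Suppose that $N$, $\beta$ and the prime $p$ are polynomial in $k$, and that $p\ge\beta\cdot\omega(\sqrt{k\log k})$. Then solving SIS in polynomial time with nonnegligible probability approximates the shortest independent vectors problem (SIVP), in every $k$-dimensional lattice, within a polynomial factor. The hardness of this approximation problem is a standard assumption in cryptography.

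**Theorem 5.2.** *Fix $a>0$ and $0<\phi<1$, and let $t=\lceil a\log_2n\rceil$ and $k=\lceil\phi n\rceil$. Let $\tau\ge1$ and $\Sigma$ be computable in polynomial time, with $\kappa=n^{O(1)}$ and*
$$\sigma_1=1,\qquad\sigma_2\le n^{-3}/\tau,\qquad\sigma_{n-k+1}\le un^{-5}/\tau.$$
*Suppose that a polynomial time algorithm, given $A=\Sigma V^T$ with Haar distributed $V$, returns a floating-point matrix $P$ with $\kappa(AP^\dagger)\le\tau$ with probability at least $1/2$ for all large $n$. Then SIVP can be approximated within a polynomial factor in randomized polynomial time.*

*Proof.* We describe the reduction with real numbers. Carrying polynomially many bits changes the probabilities by $o(1)$.

Take a prime $p\in[n^5/u,2n^5/u]$ and an SIS instance $[C_1\ C_2]\in\mathbb Z_p^{k\times(n+k)}$ with $\beta=p/n$. With probability $1-o(1)$, the square block $C_2$ is invertible, and then $C=C_2^{-1}C_1$ is uniform.

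By rejection sampling, draw each entry of $G\in\mathbb R^{k\times n}$ from $\mathcal N(0,n)$ conditioned on $\lfloor pG_{ij}\rfloor\equiv C_{ij}\pmod p$. By Poisson summation, an $\mathcal N(0,n)$ variable modulo 1 is within $O(e^{-n})$ of uniform in total variation. Thus $G$ is within $o(1)$ of a matrix of independent $\mathcal N(0,n)$ entries.

Let the last $k$ columns of $V$ be a uniformly random orthonormal basis of the row space of $G$. Let the other columns be such a basis of the orthogonal complement. Then $V$ is within $o(1)$ of Haar. With probability $1-o(1)$, we also have $\|G\|\le3n$, and all entries of $v_1$ have modulus at least $n^{-2}$.

Run the algorithm. If it succeeds, some row $x^T$ satisfies (4.4). Put $\xi=v_1^Tx$. The assumptions on $\Sigma$ give
$$\|x-\xi v_1\|\le n^{-5/2}|\xi|,\qquad\|Gx\|\le3un^{-7/2}|\xi|.$$
For $n\ge4$, every entry of $x$ therefore has modulus at least $n^{-2}|\xi|/2$. These entries belong to $\mathbb F$, so they are integer multiples of a common power of two $h\ge un^{-2}|\xi|/2$. The nonzero integer vector $z=x/h$ satisfies
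$$\|z\|\le4n^2/u,\qquad\|Gz\|\le6n^{-3/2}.$$
Let $y=\lfloor pG\rfloor z$, with the floor taken entrywise. Then $y\equiv Cz\pmod p$ and $\|y\|\le p\|Gz\|+n\|z\|$. For large $n$,
$$\|(z,-y)\|\le6pn^{-3/2}+8pn^{-2}\le p/n.$$
Thus $(z,-y)$ solves the SIS instance. Trying every row of $P$ finds it with probability at least $1/2-o(1)$. ∎

For example, take $a=27$, $\phi=1/2$ and $\tau=n^3$. Let the last $k$ singular values equal $un^{-8}$, and let the others after $\sigma_1$ equal $n^{-6}$. Then $t_*(1)=(20.5+o(1))\log_2n$.

By Theorem 4.1(a), a floating-point preconditioner with condition number at most 3 exists with overwhelming probability. Yet finding one with condition number $n^3$ is as hard as approximating SIVP. This spectrum also satisfies (5.1) with the ceilings removed, for target 1, $\delta=1/2$ and large $n$. Under the lattice assumption, the ceilings in Theorem 5.1 therefore cannot be dropped.

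## 6. Geometrically distributed singular values

We evaluate the bounds for the test matrices of [9], where $\sigma_j=\kappa^{-(j-1)/(n-1)}$. The figures below are consequences of the theorems; we report no numerical experiments.

Here $t_*(1)=t_\triangle=\frac12\log_2\kappa$. With the probabilities stated in Theorem 4.1, a *triangular* floating-point factor with $\kappa(A\widehat R^{-1})\le3$ exists if
$$\kappa\le\big(\delta^2/(200n^4L)\big)^2\,u^{-2},$$
and no floating-point matrix of any shape achieves this if
$$\kappa\ge576\,nL^2\,u^{-2}.$$
The range of the format is thus the square of the range in (1.2).

For larger condition numbers, write $\kappa=u^{-q}$ with $q\ge2$ fixed, and let $\tau=\kappa u^g$ with $0\le g\le q$. Let $n\to\infty$ with $\log n=o(t)$. Then
$$\frac{t_*(\tau)}t\to\frac{g^2}{2q},\qquad\frac1n\sum_j\Big\lceil\frac{\ell_j}{t'}\Big\rceil\to\frac1q\sum_{l\ge0}\max\{0,g-l\}.$$
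The best attainable condition number is therefore $\kappa\,u^{\sqrt{2q}+o(1)}$. Theorem 5.1 attains any $g$ for which the second limit is below 1. The same values hold for the inverse form, because the reciprocal spectrum is again geometric.

The table lists the preconditioned condition numbers up to factors $u^{o(1)}$.

| $\kappa(A)$ | $u^{-2}$ | $u^{-3}$ | $u^{-6}$ |
|---|---|---|---|
| Rule $u\kappa(A)$ observed in [9] | $u^{-1}$ | $u^{-2}$ | $u^{-5}$ |
| Polynomial time (Theorem 5.1) | $u^{-1/2}$ | $u^{-1}$ | $u^{-3}$ |
| Optimum (Theorem 4.1) | $1$ | $u^{-(3-\sqrt6)}$ | $u^{-(6-\sqrt{12})}$ |

## 7. Conclusions

The precision needed to store a sketched preconditioner is governed by geometric means of singular values, and it can be far lower than $u\kappa(A)<1$ suggests. For random singular vectors we have located the threshold for every target condition number. A simple correction scheme recovers part of the gain over rounding to nearest. Recovering all of it is in general as hard as a worst-case lattice problem.

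These results do not lower the precision in which the sketch must be computed or the preconditioner applied. The dimensional factors in the upper bounds are not optimized, and they are too large to give guarantees in half precision.

Two questions remain open. Proposition 3.2 gives a converse for every matrix only in integer formats, and we do not know the corresponding threshold for floating-point formats. Theorem 5.2 needs a dominant singular value, and we do not know whether (5.1) describes the polynomial time threshold for every spectrum.
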